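# Diagonally Corrected Nyström Approximation for Determinantal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Nyström method replaces the $N\times N$ kernel $L$ of a determinantal point process (DPP) by a matrix $\tilde L$ built from a few landmark columns. The known guarantees for the resulting distribution require a rapidly decaying spectrum, and the variational error can stay constant while $\|L-\tilde L\|_2$ tends to zero. We show that this obstacle disappears once the diagonal of $L$ is restored, which adds only $N$ coin flips to the DPP sampler. For every kernel and every set of landmarks, the Kullback–Leibler divergence from the true DPP to the corrected one is at most $\kappa\|L-\tilde L\|_2$, where $\kappa$ is the expected sample size. The constant is sharp, and we prove an equally sharp bound for $k$DPPs. We then give an adaptive rule that reaches expected variational error $\epsilon$ with $O(k^2/\epsilon^2)$ landmarks for every process of size, or expected size, $k$, regardless of $N$ and of the spectrum. Finally, we prove that any method that builds an approximating distribution from the diagonal and columns of $L$ needs $\Omega(k^2/\epsilon^2)$ columns in the worst case.

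## 1 Introduction

A determinantal point process (DPP) selects a random subset of $\mathcal Y=\{1,\dots,N\}$ with probability proportional to a principal minor of a kernel matrix $L$. Similar items make the minor small, so the selected sets tend to be diverse. The standard exact sampler begins by diagonalizing $L$ (Hough et al., 2006), which is out of reach when $L$ is too large to store.

Affandi et al. (2013) proposed working with the Nyström approximation $\tilde L$, which is determined by $l$ *landmark* columns of $L$. This gives a compact model whose probabilities can be evaluated, and from which samples can be drawn, without further access to the kernel. Their main theorems bound the relative error in the probability of each set in terms of $\|L-\tilde L\|_2$ and the eigenvalues of $L$ and of its submatrices.

However, their bound for DPPs is never smaller than the sum of the eigenvalues of $L$ beyond the $l$th. Sharper analysis cannot remove the need for spectral decay. There are DPPs that select less than one item on average, and whose Nyström approximation is accurate only when nearly all $N$ items are landmarks.

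Here we remove the dependence on the spectrum by resetting the diagonal of $\tilde L$ to that of $L$. This correction is familiar from sparse Gaussian process regression (Snelson and Ghahramani, 2006), and our contribution is its analysis for determinantal processes. We prove that the corrected DPP is within variational distance
$$\sqrt{\kappa\,\|L-\tilde L\|_2/2}$$
of the true one, where $\kappa$ is the expected sample size. The same Nyström residual that fails to control the uncorrected process therefore controls the corrected one. We also prove set-wise bounds and a version for fixed-size $k$DPPs.

These inequalities let us determine how many landmarks are needed. For processes of size or expected size $k$, the best worst-case variational error achievable from the diagonal and $l$ columns is of order
$$\min\{1,\;k/\sqrt l\,\}.$$
The corrected Nyström approximation attains this rate with a simple adaptive choice of landmarks. The lower bound applies to all adaptive randomized methods, including those whose output is not a DPP.

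## 2 Background

We first fix notation for DPPs, and then recall the Nyström method and the results about it that we use or improve. Throughout, kernels are real, symmetric and positive semidefinite. We write $u_i$ for the $i$th standard basis vector and $J$ for the all-ones matrix.

### 2.1 Determinantal Point Processes

Let $L$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $\tau_r=\sum_{j>r}\lambda_j$. The DPP and the $k$DPP with kernel $L$ are
$$\mathcal P_L(A)=\frac{\det L_A}{\det(I+L)},\qquad \mathcal P^k_L(A)=\frac{\det L_A}{e_k(L)}\quad(|A|=k).$$
Here $e_k(L)=\sum_{|A|=k}\det L_A$ is the $k$th elementary symmetric polynomial of the eigenvalues. Whenever we discuss a $k$DPP we assume $2\le k\le\operatorname{rank}L$.

With $K=L(I+L)^{-1}$, a sample $Y\sim\mathcal P_L$ satisfies
$$\Pr(i\in Y)=K_{ii},\qquad \Pr(Y\cap T=\emptyset)=\det\big((I+L)^{-1}\big)_T \tag{1}$$
(Kulesza and Taskar, 2012). Its expected size is $\kappa=\operatorname{tr}K$.

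We measure error by the variational distance $d_{\rm TV}(\mathcal P,\mathcal Q)=\frac12\sum_A|\mathcal P(A)-\mathcal Q(A)|$ and by the divergence $\mathrm{KL}(\mathcal P\|\mathcal Q)=\sum_A\mathcal P(A)\log\frac{\mathcal P(A)}{\mathcal Q(A)}$. The divergence is lower semicontinuous, and Pinsker's inequality states that $d_{\rm TV}\le\sqrt{\mathrm{KL}/2}$.

### 2.2 Nyström Method

For landmarks $W\subseteq\mathcal Y$, the Nyström approximation is $\tilde L=L_{*W}L_W^+L_{*W}^\top$, where $L_{*W}$ contains the columns indexed by $W$ (Williams and Seeger, 2001). Its residual $E=L-\tilde L$ is positive semidefinite and vanishes on the rows and columns in $W$. We write
$$\gamma=\|E\|_2,\qquad d_i=E_{ii},\qquad g_i=(E^2)_{ii}/d_i,$$
with $g_i=0$ when $d_i=0$. Since $E^2\preceq\gamma E$, we have $d_i\le g_i\le\gamma$.

Let $\lambda_j^A$ be the eigenvalues of $L_A$, and let $\lambda_j^-=\max\{\lambda_{j+\operatorname{rank}E},\lambda_j-\gamma\}$, with $\lambda_j=0$ for $j>N$. Theorems 1 and 2 of Affandi et al. (2013) give
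$$\frac{|\mathcal P_L(A)-\mathcal P_{\tilde L}(A)|}{\mathcal P_L(A)}\le\max\left\{1-\prod_j\frac{(\lambda^A_j-\gamma)_+}{\lambda^A_j},\ \prod_{j=1}^N\frac{1+\lambda_j}{1+\lambda_j^-}-1\right\}, \tag{2}$$
where the first term may be dropped if $A\subseteq W$. With $l$ landmarks, $\lambda_j^-=0$ for $j>l$, so the second term is at least $\tau_l$.

### 2.3 Adaptive Nyström Method

Adding an item $i$ to $W$ replaces $E$ by $E-Eu_iu_i^\top E/d_i$, or leaves it unchanged if $d_i=0$. Thus $g_i$ is exactly the decrease in $\operatorname{tr}E$ obtained by making $i$ a landmark.

Randomly pivoted Cholesky draws each new landmark with probability proportional to the current $d_i$. We use the following case of its error bound.

**Lemma 1.** (Chen et al., 2025) *Let $r\ge1$. After at least $2r+r^2\log2$ steps of randomly pivoted Cholesky, $\mathbb E\operatorname{tr}E\le2\tau_r$.*

Epperly (2026) gives a sharper analysis of this algorithm, which we do not need.

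## 3 Corrected Nyström Method for DPP/kDPP

**Definition 1.** *The corrected Nyström approximation is $\hat L=\tilde L+D$, where $D=\operatorname{diag}(d_1,\dots,d_N)$.*

The matrix $\hat L$ is determined by the landmark columns and the diagonal of $L$, and can be stored in $O(Nl)$ space. It may have full rank. Nevertheless, Algorithm 1 samples from it with one call to the usual dual sampler for a kernel of rank at most $l$ (Kulesza and Taskar, 2012).

> **Algorithm 1** Corrected Nyström DPP sampling
>
> **Input:** the diagonal of $L$ and the columns $L_{*W}$
> 1. Set $R\leftarrow(I+D)^{-1/2}$.
> 2. Draw $Y$ from the DPP with low-rank kernel $R\tilde LR$.
> 3. Independently for each $i$, add $i$ to $Y$ with probability $d_i/(1+d_i)$.
>
> **Output:** $Y$

**Lemma 2.** *The output of Algorithm 1 has distribution $\mathcal P_{\hat L}$.*

*Proof.* We have $(I+\hat L)^{-1}=R(I+R\tilde LR)^{-1}R$. By (1), a sample from $\mathcal P_{\hat L}$ avoids $T$ with probability
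$$\det\big((I+R\tilde LR)^{-1}\big)_T\ \prod_{i\in T}(1+d_i)^{-1}.$$
The output avoids $T$ with the same probability, and these probabilities determine the distribution. □

To sample $\mathcal P^k_{\hat L}$, run Algorithm 1 on a multiple of $L$ until the output has size $k$. For a suitable multiple, $O(\sqrt k)$ trials suffice on average (Dereziński et al., 2019).

The following example, adapted from Affandi et al. (2013), shows why a correction is needed.

**Example 1.** *Let $L=I/N$ and take any $l<N$ landmarks, so that $\kappa<1$ and $\gamma=1/N$. The uncorrected process is the true process conditioned on $Y\subseteq W$. Hence*
$$d_{\rm TV}(\mathcal P_L,\mathcal P_{\tilde L})=1-(1+1/N)^{-(N-l)}\ge1-2^{-(1-l/N)},\qquad d_{\rm TV}(\mathcal P^k_L,\mathcal P^k_{\tilde L})\ge1-l/N.$$
*Error $\epsilon$ therefore requires $(1-O(\epsilon))N$ landmarks.*

In this example $\hat L=L$. In general the correction leaves the error
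$$F=L-\hat L=E-D,$$
whose norms can be as large as those of $E$. What makes it manageable is that $F$ has zero diagonal and $\hat L\succeq D$.

### 3.1 Preliminaries

We need three standard facts about $e_j$. First, for $L\succ0$ and symmetric $X$, differentiating each minor gives
$$\operatorname{tr}\big(\nabla e_j(L)X\big)=\sum_{|A|=j}\det(L_A)\operatorname{tr}(L_A^{-1}X_A). \tag{3}$$
Brunel et al. (2017) use identities of this kind to study the DPP likelihood. The gradient has the same eigenvectors as $L$, and its $n$th eigenvalue is $e_{j-1}$ of the spectrum with $\lambda_n$ removed. Therefore
$$0\preceq\nabla e_j(L)\preceq e_{j-1}(L)\,I. \tag{4}$$

Second, $\log e_j(L)$ is concave on positive definite matrices (Gårding, 1959), as is $\log\det(I+L)$.

Third, the identity $je_j=\sum_{|T|=j-1}\big(\prod_{n\in T}\lambda_n\big)\sum_{n\notin T}\lambda_n$ gives
$$\tau_{j-1}\,e_{j-1}(L)\le j\,e_j(L)\le\operatorname{tr}(L)\,e_{j-1}(L). \tag{5}$$

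The next lemma is the key step. The inverse $L_A^{-1}$ can be enormous, which is why (2) involves the small eigenvalues of $L_A$. The lemma shows that, averaged over the sets containing $i$, this inverse is bounded on vectors that vanish at $i$.

**Lemma 3.** *Let $L\succ0$, and let $f\in\mathbb R^N$ have $i$th coordinate zero. For every $j\ge0$,*
$$\sum_{A\ni i,\ |A|=j+1}\det(L_A)\,f_A^\top L_A^{-1}f_A\ \le\ \|f\|^2\sum_{A\ni i,\ |A|=j}\det L_A. \tag{6}$$

*Proof.* Both sides vanish when $j=0$, so let $j\ge1$. Let $M$ be the Schur complement of $L_{ii}$ in $L$, indexed by $\mathcal Y\setminus\{i\}$. If $A=B\cup\{i\}$ with $i\notin B$, then $\det L_A=L_{ii}\det M_B$, and the $B\times B$ block of $L_A^{-1}$ is $M_B^{-1}$.

Since $f$ vanishes at $i$, we may regard it as a vector on $\mathcal Y\setminus\{i\}$. By (3) and (4), the left side of (6) is
$$L_{ii}\sum_{|B|=j}\det(M_B)\,f_B^\top M_B^{-1}f_B=L_{ii}\,f^\top\nabla e_j(M)f\le\|f\|^2L_{ii}\,e_{j-1}(M).$$
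The determinant identity above shows that this last expression is the right side of (6). □

### 3.2 Bounds for DPPs

We can now prove the main result. It places no condition on the kernel or on how the landmarks are chosen.

**Theorem 1.** *For every $L$ and $W$,*
$$\mathrm{KL}(\mathcal P_L\|\mathcal P_{\hat L})\le\sum_{i=1}^NK_{ii}(g_i-d_i)\le\kappa\,\|L-\tilde L\|_2. \tag{7}$$
*In particular, $d_{\rm TV}(\mathcal P_L,\mathcal P_{\hat L})\le\sqrt{\kappa\|L-\tilde L\|_2/2}$.*

*Proof.* Let $f^i=Fu_i$. This vector vanishes at $i$, and $\|f^i\|^2=d_i(g_i-d_i)$.

Assume first that $L\succ0$ and $D\succ0$. Write $Z(L)=\det(I+L)$, and let $\mathbb E$ denote expectation over $A\sim\mathcal P_L$. Then
$$\mathrm{KL}(\mathcal P_L\|\mathcal P_{\hat L})=\mathbb E\log\frac{\det L_A}{\det\hat L_A}+\log\frac{Z(\hat L)}{Z(L)}. \tag{8}$$
By concavity of $\log Z$ and (3),
$$\log\frac{Z(\hat L)}{Z(L)}\le-\operatorname{tr}\big(\nabla\log Z(L)\,F\big)=-\mathbb E\operatorname{tr}(L_A^{-1}F_A). \tag{9}$$
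For the first term of (8), we use concavity of $\log\det$ and the identity $\hat L_A^{-1}=L_A^{-1}+\hat L_A^{-1}F_AL_A^{-1}$:
$$\log\frac{\det L_A}{\det\hat L_A}\le\operatorname{tr}(\hat L_A^{-1}F_A)=\operatorname{tr}(L_A^{-1}F_A)+\operatorname{tr}\big(\hat L_A^{-1}F_AL_A^{-1}F_A\big). \tag{10}$$
The matrix $F_AL_A^{-1}F_A$ is positive semidefinite and $\hat L_A^{-1}\preceq D_A^{-1}$. Replacing $\hat L_A^{-1}$ by $D_A^{-1}$ can therefore only increase the last trace. When we add (9) to the expectation of (10), the first-order terms cancel, leaving
$$\mathrm{KL}(\mathcal P_L\|\mathcal P_{\hat L})\le\sum_{i=1}^N\frac1{d_i}\,\mathbb E\Big[\mathbf 1\{i\in A\}\,(f^i_A)^\top L_A^{-1}f^i_A\Big]. \tag{11}$$
Summing (6) over $j$ and dividing by $Z(L)$ bounds the $i$th expectation by $K_{ii}\|f^i\|^2$. The divergence is thus at most $\sum_iK_{ii}\|f^i\|^2/d_i$, as claimed.

Apart from positive definiteness, this argument used only that $\hat L\succeq D$ and that $F=L-\hat L$ has zero diagonal. In general, apply it to $L+\eta I$, $\hat L+\eta I$ and $D+\eta I$, which leaves $F$ unchanged. Since $\|f^i\|^2/(d_i+\eta)\le g_i-d_i$, letting $\eta\downarrow0$ and using lower semicontinuity gives the first inequality in (7). The second follows from $g_i\le\gamma$. □

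Theorem 1 controls relative errors on average. By Markov's inequality, the sets whose probability has relative error above $t$ have total $\mathcal P_L$-mass at most $\sqrt{2\kappa\gamma}/t$. We can also give a counterpart of (2) for each individual set.

**Theorem 2.** *Let $\rho_1,\rho_2,\dots$ be the eigenvalues of the residual correlation matrix $\big(E_{ij}/\sqrt{d_id_j}\big)$ on $\{i\in A:d_i>0\}$. If $\mathcal P_{\hat L}(A)=0$, then $\mathcal P_L(A)=0$. Otherwise,*
$$e^{-\kappa\gamma}\prod_j\min\{\rho_j,1\}\le\frac{\mathcal P_L(A)}{\mathcal P_{\hat L}(A)}\le e^{\kappa\gamma}\prod_j\max\{\rho_j,1\}.$$
*In particular, if $|A\setminus W|\le1$, then $|\mathcal P_L(A)-\mathcal P_{\hat L}(A)|\le\mathcal P_L(A)(e^{\kappa\gamma}-1)$.*

*Proof.* The first assertion holds because the divergence in (7) is finite.

We next compare the normalizers. Since $\operatorname{tr}F=0$ and $F\preceq\gamma I$, concavity gives
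$$\log\frac{Z(\hat L)}{Z(L)}\le-\operatorname{tr}\big((I-K)F\big)=\operatorname{tr}(KF)\le\kappa\gamma.$$
In the other direction, Hadamard's inequality and $D\preceq\gamma I$ give
$$Z(L)\le\det(I+\tilde L)\det(I+E)\le\det(I+\tilde L)\det(I+D),$$
$$Z(\hat L)=\det(I+D)\det\big(I+\tilde L^{1/2}(I+D)^{-1}\tilde L^{1/2}\big)\ge\det(I+D)\det\Big(I+\frac{\tilde L}{1+\gamma}\Big).$$
For $x\ge0$ we have $\log(1+x)-\log\big(1+\frac{x}{1+\gamma}\big)\le\frac{\gamma x}{1+x}$. Summing over the eigenvalues of $\tilde L\preceq L$ yields $\log(Z(L)/Z(\hat L))\le\kappa\gamma$.

For the minors, write $F_A=D_A^{1/2}XD_A^{1/2}$, where $X$ is the residual correlation matrix minus the identity, padded with zeros. The matrix $C=\hat L_A^{-1/2}D_A^{1/2}$ has norm at most one, and
$$\det L_A/\det\hat L_A=\det(I+CXC^\top).$$
Split $X=X_+-X_-$ into its positive and negative parts, and note that $X_-\preceq I$. Then
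$$\det(I-X_-)\le\det(I-CX_-C^\top)\le\det(I+CXC^\top)\le\det(I+CX_+C^\top)\le\det(I+X_+).$$
The outer determinants are the two products in the statement. Both equal one if $|A\setminus W|\le1$. □

### 3.3 Bounds for kDPPs

A $k$DPP does not change when its kernel is rescaled, so the residual must be measured against a scale set by $L$. The appropriate factor is
$$\alpha=\frac{e_{k-1}(L)}{e_k(L)}\le\frac{k}{\tau_{k-1}}, \tag{12}$$
where the inequality comes from (5).

**Theorem 3.** *Let $\pi_i$ be the probability that a sample from $\mathcal P_L^{k-1}$ contains $i$. For every $W$,*
$$\mathrm{KL}(\mathcal P^k_L\|\mathcal P^k_{\hat L})\le\alpha\sum_{i=1}^N\pi_i(g_i-d_i)\le\frac{k(k-1)}{\tau_{k-1}}\,\|L-\tilde L\|_2. \tag{13}$$

*Proof.* A null vector of $\hat L$ is a null vector of both $\tilde L$ and $D$, hence of $E$ and of $L$. So $\operatorname{rank}\hat L\ge k$, and $\mathcal P^k_{\hat L}$ is defined.

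Suppose that $L,D\succ0$. Since $\log e_k$ is concave, (8)–(11) hold with $Z=e_k$ and $A\sim\mathcal P_L^k$. Lemma 3 with $j=k-1$ bounds the $i$th expectation in (11) by $\alpha\pi_i\|f^i\|^2$. This gives the first inequality, and adding $\eta I$ as before removes the assumption of definiteness. The second inequality follows from $\sum_i\pi_i=k-1$ and (12). □

Neither (7) nor (13) holds with a smaller constant.

**Example 2.** *Let $L$ be the Gram matrix of one landmark $(\sqrt\eta,0)$ and $n$ copies of $(\sqrt{\lambda/n},\sqrt{\gamma/n})$. The residual has norm $\gamma$. As $\eta\to0$ the landmark drops out, and*
$$L\to(\lambda+\gamma)J/n,\qquad\hat L\to(\lambda J+\gamma I)/n.$$
*By lower semicontinuity, it suffices to examine this limiting pair. The true process selects at most one item, and on such sets the minors agree. The divergence is therefore $\log(Z(\hat L)/Z(L))$. As $n\to\infty$ it tends to*
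$$\gamma+\log\frac{1+\lambda}{1+\lambda+\gamma},$$
*which is $(1+o(1))\kappa\gamma$ as $\gamma\to0$. Direct sums give the same ratio with arbitrarily large $\kappa$.*

*For the $k$DPP, take a direct sum of $k$ copies. The minors again agree on the support of the true process. We have $e_k(L)=(\lambda+\gamma)^k$, while $e_k(\hat L)$ tends to the coefficient of $z^k$ in $(1+\lambda z)^ke^{k\gamma z}$. The limiting divergence is thus $k(k-1)\gamma/\lambda+O(\gamma^2)$, and $\tau_{k-1}=\lambda+\gamma$.*

The correction does not help on every kernel: for the limiting $k$DPP in Example 2, the uncorrected approximation is exact. Its advantage is a guarantee for all kernels, which Example 1 rules out for $\tilde L$.

## 4 The Number of Landmarks

Theorems 1 and 3 can be combined with any spectral norm guarantee for the Nyström method. Their first inequalities give more. They bound the divergence by a weighted sum of the gains $g_i$, so whenever the error is large, a landmark drawn according to those weights substantially reduces $\operatorname{tr}E$. Since the trace is finite, this cannot happen often. Tracking the residual trace is standard in adaptive sampling (Deshpande et al., 2006; Chen et al., 2025), and the two theorems tie it to the error of the process.

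### 4.1 Upper bound

The weights $K_{ii}$ and $\pi_i$ depend on all of $L$, so we replace them by scores that can be computed from the current landmarks. Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of $\tilde L$, and set
$$s_i=\big[a\tilde L(I+a\tilde L)^{-1}\big]_{ii}+a\,d_i,\qquad
a=\begin{cases}1&\text{for a DPP},\\[2pt] k\big/\big(\operatorname{tr}L-\sum_{j<k}\tilde\lambda_j\big)&\text{for a $k$DPP}.\end{cases}$$
For $a=1$, these are the approximate leverage scores that Dereziński et al. (2019) use as a proposal for rejection sampling.

> **Algorithm 2** Landmark selection
>
> **Input:** the diagonal of $L$, access to its columns, and integers $r,m\ge1$
> 1. Set $W\leftarrow\emptyset$.
> 2. Repeat $r^2+2r$ times: add an item $i$ drawn with probability proportional to $d_i$.
> 3. Draw $t$ uniformly from $\{0,\dots,m-1\}$.
> 4. Repeat $t$ times: add an item $i$ drawn with probability proportional to $s_i$.
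>
> **Output:** $W$

The values $d_i$ and $s_i$ are updated after every draw, and the algorithm may stop early if $E=0$. Each step reads at most one column and takes time linear in $N$ and polynomial in $|W|$.

**Lemma 4.** *Let $\Psi=a\sum_is_ig_i$. For both the DPP and the $k$DPP, the variational distance between the processes with kernels $L$ and $\hat L$ is at most $2\sqrt\Psi$.*

*Proof.* Replacing $L$ by $aL$ changes neither the processes nor $s_i$ nor $\Psi$, so we may assume $a=1$. We may also assume $\Psi\le1/4$, since otherwise the claim is trivial. Then
$$\gamma^2\le\|E\|_F^2=\sum_id_ig_i\le\Psi\le1/4.$$

Minimizing a quadratic shows that
$$K_{ii}=\min_v\big\{(u_i-v)^\top L(u_i-v)+\|v\|^2\big\},$$
with minimizer $v=Ku_i$. Let $\tilde K=\tilde L(I+\tilde L)^{-1}$ and substitute $v=\tilde Ku_i$, which satisfies $\|v\|^2\le\tilde K_{ii}$. We obtain
$$K_{ii}\le\tilde K_{ii}+(u_i-v)^\top E(u_i-v)\le\tilde K_{ii}+2d_i+2\gamma\tilde K_{ii}\le2s_i.$$
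For the DPP, Theorem 1 now gives $\mathrm{KL}\le2\Psi$.

For the $k$DPP, the normalization $a=1$ and Weyl's inequality $\lambda_j\le\tilde\lambda_j+\gamma$ give $\tau_{k-1}\ge k-(k-1)\gamma\ge k/2$. Hence $\alpha\le2$ by (12). Lemma 5 in the appendix gives
$$\pi_i\le\big[\alpha L(I+\alpha L)^{-1}\big]_{ii}\le2K_{ii}\le4s_i,$$
so Theorem 3 gives $\mathrm{KL}\le8\Psi$. Pinsker's inequality completes both cases. □

**Theorem 4.** *Algorithm 2 selects fewer than $r^2+2r+m$ landmarks. Its two versions satisfy*
$$\mathbb E\,d_{\rm TV}(\mathcal P_L,\mathcal P_{\hat L})\le\sqrt{\frac{8\tau_r(\kappa+2\tau_r)}{m}},\qquad
\mathbb E\,d_{\rm TV}(\mathcal P^k_L,\mathcal P^k_{\hat L})\le4k\sqrt{\frac{\tau_r}{m\,\tau_{k-1}}}.$$

*Proof.* Imagine running the second loop for $m$ steps, independently of $t$. Let $T_j$ and $\Psi_j$ be the values of $\operatorname{tr}E$ and $\Psi$ after $j$ of these steps. Let $\Delta_j$ be the conditional expectation of $T_j-T_{j+1}$ given the landmarks chosen so far. With all quantities evaluated after step $j$,
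$$\Delta_j=\frac{\sum_is_ig_i}{\sum_is_i},\qquad\Psi_j=a\Big(\sum_is_i\Big)\Delta_j.$$
The decrements telescope, so Lemma 1 gives
$$\mathbb E\Delta_t=\frac1m\sum_{j<m}\mathbb E\Delta_j\le\frac{\mathbb ET_0}m\le\frac{2\tau_r}m.$$

For the DPP, $\tilde L\preceq L$ implies $\sum_is_i\le\kappa+T_0$. By Lemma 4 and the Cauchy–Schwarz inequality, the expected error is at most $2\sqrt{(\kappa+\mathbb ET_0)\,\mathbb E\Delta_t}$. This gives the first bound.

For the $k$DPP, $\tilde\lambda_j\le\lambda_j$ implies $a\le k/\tau_{k-1}$. Moreover,
$$\sum_is_i\le(k-1)+a\sum_{j\ge k}\tilde\lambda_j+a\operatorname{tr}E=2k-1.$$
Hence $\mathbb E\Psi_t\le4k^2\tau_r/(m\tau_{k-1})$. Lemma 4 and Jensen's inequality give the second bound. □

**Corollary 1.** *Let $0<\epsilon\le1$ and let $k$ be a positive integer. For every DPP with $\kappa\le k$, and for every $k$DPP, Algorithm 2 achieves expected variational error at most $\epsilon$ with at most $90k^2/\epsilon^2$ landmarks.*

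*Proof.* Take $r=2k$ and $m=\lceil81k^2/\epsilon^2\rceil$. The number of landmarks is then at most $8k^2+81k^2/\epsilon^2$.

If $\kappa\le k$, at most $2k$ eigenvalues exceed one. Each of the others satisfies $\lambda_j\le2\lambda_j/(1+\lambda_j)$, so $\tau_r\le2k$. The first bound of Theorem 4 is then at most $9k/\sqrt m$. The second is at most $4k/\sqrt m$ because $\tau_r\le\tau_{k-1}$. □

### 4.2 Lower bound

One might hope that a better choice of landmarks, or a more elaborate correction, would need fewer columns. The next theorem rules this out.

**Definition 2.** *An $l$-column method is given the diagonal of $L$ and reads at most $l$ columns, which it may choose adaptively and at random. It then outputs an arbitrary probability distribution $\mathcal Q$ on subsets of $\mathcal Y$. Its running time is unrestricted.*

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $l\ge1$ and $N\ge C(k^2+l)$. For every $l$-column method, there is an $N\times N$ kernel with $\kappa\le k$ on which*
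$$\mathbb E\,d_{\rm TV}(\mathcal P_L,\mathcal Q)\ge c\min\{1,k/\sqrt l\}.$$
*The same statement holds with $\mathcal P^k_L$ in place of $\mathcal P_L$.*

The proof is in Appendix A.2. Together with Corollary 1, it shows that the worst-case number of columns needed for error $\epsilon<c$ is $\Theta(k^2/\epsilon^2)$. The uncorrected approximation can need a number linear in $N$.

### 4.3 Related methods

The closest earlier result is the bound (2) of Affandi et al. (2013). Two other compact approximations come with variational guarantees. Random projection (Gillenwater et al., 2012) needs an explicit feature representation of the kernel. The coresets of Li et al. (2016) have an error bound that depends on how well the items cluster. Corollary 1 needs neither features nor clusters.

Baraud (2013) and Decreusefond and Moroz (2020) bound Hellinger and transport distances between DPPs by comparing spectral decompositions, so their bounds charge for each discarded eigenvalue. Nyström approximations have also been used to control the DPP normalizer during learning (Bardenet and Titsias, 2015; Kawashima and Hino, 2026), and low-rank kernels with an added diagonal term have been used as a model class (Dupuy and Bach, 2018). To our knowledge, no earlier work bounds the distributional error of the corrected Nyström DPP by the spectral norm of the residual, or determines the number of columns required.

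A separate line of work samples from the true process, exactly or nearly so, without forming $L$ (Dereziński et al., 2019; Calandriello et al., 2020; Anari et al., 2022). For example, the first of these uses a Nyström approximation with $O(k^3\log N)$ landmarks inside a rejection sampler. Such algorithms return to the kernel for each new sample, and they may be preferable when it remains available and only samples are wanted. Our bounds, including Theorem 5, concern a fixed distribution that replaces the original model.

## 5 Conclusion

Restoring the diagonal of a Nyström approximation makes the spectral norm of its residual sufficient to control the resulting DPP. We proved divergence bounds with sharp constants for DPPs and $k$DPPs, and used them to show that $\Theta(k^2/\epsilon^2)$ columns are necessary and sufficient for variational error $\epsilon$. We do not know whether randomly pivoted Cholesky alone, without the second phase of Algorithm 2, attains the same rate.

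## A Appendix

### A.1 Inclusion Probabilities of kDPPs

**Lemma 5.** *Let $H=I-\nabla e_k(L)/e_{k-1}(L)$, so that $\nabla\log e_k(L)=\alpha(I-H)$. Then $H_{ii}=\pi_i$, $\operatorname{tr}H=k-1$, and*
$$0\preceq H\preceq\alpha L(I+\alpha L)^{-1}.$$

*Proof.* The derivative of $e_k(L)$ with respect to $L_{ii}$ is the sum of $\det L_A$ over the sets of size $k-1$ that omit $i$. Hence $H_{ii}=\pi_i$ and $\operatorname{tr}H=k-1$.

The matrices $H$ and $L$ have the same eigenvectors. Fix an eigenvalue $\lambda$ of $L$, and let $e'_j$ be the elementary symmetric polynomials of the remaining eigenvalues, so that $e_j=e'_j+\lambda e'_{j-1}$. Since $\operatorname{rank}L\ge k$, we have $e'_{k-1}>0$. The corresponding eigenvalue of $H$ is
$$1-\frac{e'_{k-1}}{e_{k-1}}=\frac{b\lambda}{1+b\lambda},\qquad b=\frac{e'_{k-2}}{e'_{k-1}}.$$
It remains to check that $b\le\alpha$, that is, $e'_{k-2}e_k\le e'_{k-1}e_{k-1}$. After expanding $e_k$ and $e_{k-1}$, this becomes $e'_{k-2}e'_k\le(e'_{k-1})^2$, which follows from Newton's inequalities. □

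### A.2 Proof of Theorem 5

We hide independent signs in the kernel and, in the manner of Assouad's method, flip signs that the method has not seen. A typical sample depends on order $k$ of these signs. We treat the DPP and the $k$DPP together, writing $Z$ for the relevant normalizer.

**The kernels.** Set
$$n=5000\max\{k,\lceil l/k\rceil\},\qquad\delta=\frac1{20\sqrt n}.$$
We use $2kn=O(k^2+l)$ items. Any further items receive zero rows and columns, and we sum only over subsets of the first $2kn$.

A *pattern* $S=(S_1,\dots,S_{2k})$ is a list of symmetric $n\times n$ matrices with zero diagonal and off-diagonal entries $\pm1$. It defines the block diagonal matrix
$$L(S)=\bigoplus_{b=1}^{2k}\frac{J+I+\delta S_b}{4n}.$$
Call $S$ *valid* if $\|S_b\|_2\le10\sqrt n$ for all $b$, and *typical* if $\|S_b\|_2\le8\sqrt n$ for all $b$.

If $S$ is valid, then $L(S)\succ0$ and each block has trace $1/2$. Thus $\kappa\le\operatorname{tr}L(S)=k$ and every eigenvalue is at most $1/2$. It follows that $\tau_{k-1}\ge k/2$ and $\alpha\le2$. We write $\mathcal P_S$ for the process with kernel $L(S)$.

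A uniformly random pattern is typical with probability at least $1/2$. Indeed, for a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top S_bx|>4\sqrt n)\le2e^{-4n}$. The unit sphere has a $1/4$-net of size at most $9^n$, and $\|S_b\|_2$ is at most twice the maximum of $|x^\top S_bx|$ over this net (Vershynin, 2018, Chapter 4). The failure probability is therefore at most $4k\,9^ne^{-4n}\le1/2$.

**Step 1: the normalizer is stable.** Let $L$ and $L'$ be the kernels of two valid patterns. We have $\nabla\log Z(L)=I-K$ for the DPP, and $\nabla\log Z(L)=\alpha(I-H)$ for the $k$DPP. Both $K$ and $\alpha H$ are positive semidefinite with trace at most $2k$. Since $\operatorname{tr}(L'-L)=0$, concavity applied at $L$ and at $L'$ gives
$$|\log Z(L')-\log Z(L)|\le2k\,\|L'-L\|_2. \tag{14}$$

**Step 2: a sample contains many unseen pairs.** Fix the random choices of the method. Extend it to invalid patterns by having it stop and output a fixed distribution whenever its observations are inconsistent with every valid pattern. Let $\mathcal Q_S$ be its output on $S$.

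Call a pair $\{i,j\}$ within a block *unseen* if neither column $i$ nor column $j$ is read. Given a set $A$, call a block *open* if its intersection with $A$ is exactly an unseen pair. Let $\nu=\nu(S,A)$ be the number of open blocks.

Let $S$ be valid and $L=L(S)$. A pair with sign $x$ has minor
$$\frac{4-(1+\delta x)^2}{16n^2}\ge\frac1{8n^2}. \tag{15}$$
We claim that there are numbers $q_b\in[0,1]$ with $\sum_bq_b\ge k$ such that $A\sim\mathcal P_S$ meets block $b$ in any prescribed pair with probability at least $q_b/(16n^2)$.

For the DPP, the blocks are independent and each has normalizer at most $e^{1/2}<2$. We can therefore take $q_b=1$.

For the $k$DPP, the probability in question is the minor (15) times $e_{k-2}(L^{-b})/e_k(L)$, where $L^{-b}$ omits block $b$. Two applications of (5) give $e_k(L)\le2e_{k-2}(L)$, so we can take $q_b=e_{k-2}(L^{-b})/e_{k-2}(L)$. This is the probability that a sample from $\mathcal P_L^{k-2}$ misses block $b$. Such a sample misses at least $k$ of the $2k$ blocks, so $\sum_bq_b\ge k$. This proves the claim.

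The columns that are read touch at most $ln$ pairs, and $l\le kn/5000$. Hence
$$\mathbb E_{A\sim\mathcal P_S}\,\nu\ge\frac{k\binom n2-ln}{16n^2}\ge\frac k{64}.$$
Since $\nu\le2k$, we conclude that
$$\mathbb E_{A\sim\mathcal P_S}\sqrt\nu\ge\frac{k/64}{\sqrt{2k}}\ge\frac{\sqrt k}{91}. \tag{16}$$

**Step 3: flipping unseen signs changes the probabilities.** Fix $A$ and $\omega\in\{0,1\}^{2k}$. Obtain $S'$ from $S$ by reversing the sign of the pair selected by $A$ in each open block $b$ with $\omega_b=1$.

Neither the diagonal nor any column read on input $S$ is changed. The method therefore reads the same columns on $S'$, it has $\mathcal Q_{S'}=\mathcal Q_S$, and the same blocks are open. Thus, for fixed $A$ and $\omega$, the map $S\mapsto S'$ is an involution and preserves the uniform distribution on patterns.

Suppose that $S$ is typical. Each $S_b$ changes by at most $2$ in spectral norm, so $S'$ is valid and $\|L(S')-L(S)\|_2\le\delta/(2n)$. Let $x_b$ be the sign in $S$ of the pair in open block $b$. By (14) and (15),
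$$\frac{\mathcal P_{S'}(A)}{\mathcal P_S(A)}=e^{X+\xi},\qquad X=\theta\sum_{b\text{ open}}\omega_bx_b,\qquad|\xi|\le\frac{k\delta}n\le\frac\delta{5000},$$
where
$$\theta=\log\frac{4-(1-\delta)^2}{4-(1+\delta)^2}\in[\delta,2\delta].$$

Now let $\omega$ be uniform, and put $h(y)=\min\{|y|,1\}$. This function is even, subadditive and 1-Lipschitz, and it satisfies $|e^y-1|\ge h(y)/2$.

Let $\bar X$ be the value of $X$ when each $\omega_b$ is replaced by $1-\omega_b$. Then $\bar X$ has the same law as $X$, and $X-\bar X=\theta U$, where $U$ is a sum of $\nu$ independent uniform signs. We have $\mathbb EU^2=\nu$ and $\mathbb EU^4\le3\nu^2$, so the Paley–Zygmund inequality gives $\Pr(|U|\ge\sqrt\nu/2)\ge3/16$. Since $\theta\sqrt\nu\le2\delta\sqrt{2k}\le1$,
$$\mathbb E_\omega h(X)\ge\frac12\,\mathbb E_\omega h(\theta U)\ge\frac3{64}\,\theta\sqrt\nu\ge\frac{\delta\sqrt\nu}{22}.$$
Averaging over $A\sim\mathcal P_S$ and using (16), we find that every typical $S$ satisfies
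$$\sum_A\mathbb E_\omega\big|\mathcal P_{S'}(A)-\mathcal P_S(A)\big|\ge\frac12\left(\frac{\delta\sqrt k}{2002}-\frac\delta{5000}\right)\ge\frac{\delta\sqrt k}{8000}. \tag{17}$$
Here $S'$ depends on both $A$ and $\omega$.

**Step 4: the output cannot match both patterns.** Fix $A$ and $\omega$, and let $S$ be uniform. The involution, the identity $\mathcal Q_{S'}=\mathcal Q_S$ and the triangle inequality give
$$2\,\mathbb E_S\big[\mathbf 1\{S\text{ valid}\}\,|\mathcal P_S(A)-\mathcal Q_S(A)|\big]\ge\mathbb E_S\big[\mathbf 1\{S\text{ typical}\}\,|\mathcal P_S(A)-\mathcal P_{S'}(A)|\big].$$
Average over $\omega$, sum over $A$, and apply (17). Since $S$ is typical with probability at least $1/2$,
$$\mathbb E_S\big[\mathbf 1\{S\text{ valid}\}\,d_{\rm TV}(\mathcal P_S,\mathcal Q_S)\big]\ge\frac{\delta\sqrt k}{64000}.$$
This holds for every fixing of the method's random choices, and hence after averaging over them. Some valid pattern therefore has expected error at least $\delta\sqrt k/64000$.

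Finally, $\delta\sqrt k=\sqrt{k/n}/20$ and $n\le10^4\max\{k,l/k\}$. The error is thus at least $c\min\{1,k/\sqrt l\}$ for an absolute constant $c>0$. □
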